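# Implicit SGD inherits the limit theory of convex M-estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit laws for implicit stochastic gradient descent (ISGD) are known for smooth losses with finite gradient variance and a nonsingular Hessian. The batch M-estimator of a convex loss needs none of these conditions: it has a limit law whenever the localized empirical risk has one. We prove the same for ISGD, assuming only that the normalizing sequences vary regularly and that gradient sums grow at a power below one. The limit is the invariant law of a random flow constructed from the batch limit alone. A single theorem thus covers nonsmooth losses, flat minima, irregular quantiles, infinite variance, and problems whose curvature remains random in the limit. No growth condition is imposed, and the initial step size is arbitrary. We also obtain one-pass estimators with the batch rate and the batch limit law, and asymptotically exact confidence intervals, none of which requires knowing the regime.

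## 1 Introduction

We wish to estimate the solution $\theta_\star\in\mathbb R^p$ of
$$\min_\theta\ L(\theta):=\mathbf E[\ell(Z,\theta)] \tag{1}$$
from independent copies $Z_1,Z_2,\dots$ of $Z$, where $\ell(z,\cdot)$ is convex. The batch M-estimator $\hat\theta_n$ minimizes $\sum_{k\le n}\ell(Z_k,\cdot)$. ISGD, also called the proximal Robbins-Monro (proxRM) procedure, uses each observation once:
$$\theta_n=\operatorname{prox}_{\gamma_n\ell(Z_n,\cdot)}(\theta_{n-1}),\qquad \operatorname{prox}_f(x)=\operatorname*{argmin}_u\Big\{f(u)+\tfrac12\|u-x\|^2\Big\}. \tag{2}$$

The distribution theory of $\hat\theta_n$ rests on one principle. If the empirical risk, magnified around $\theta_\star$, converges in law to a random function with a unique minimizer, then the rescaled estimator converges to that minimizer (Pollard, 1991; Davis et al., 1992; Hjort and Pollard, 1993; Knight, 1998). Convexity takes the place of the usual regularity conditions.

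The theory of (2) is much narrower. Toulis and Airoldi (2017) establish asymptotic normality for generalized linear models, and Asi and Duchi (2019) do so for the averaged iterate. Lee et al. (2022) treat the last iterate for general smooth losses and construct on-line confidence intervals. All three need smoothness, finite variance and a positive definite Hessian. Two examples of Lee et al. (2022) already fall outside these conditions. The quantile loss has to be smoothed, which introduces a bias, and no limit law is given for the quartic risk.

For explicit SGD, nonregular problems have been treated one type at a time. Early non-normal limits are due to Kersting (1978) and Kaniovski and Pflug (1995). Blanchet et al. (2024, 2026) obtain stable limits for smooth, strongly convex risks. Flamand and Brunel (2026) allow nonsmooth losses when the risk is locally quadratic and the variance is bounded. Zhang et al. (2026) find diffusion limits for the constant-step invariant law at smooth flat minima, under finite variance. The limits in these recent works consist of a deterministic drift and additive noise, and the proofs need global growth conditions.

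This paper asks whether the batch principle itself holds for ISGD, and shows that it does. The corresponding statement for explicit SGD is false (Sect. 6).

**Contributions.**

(i) We prove a *transfer principle*: a limit theorem for the localized empirical risk implies one for the proxRM iterate, with an explicit rate and a limit determined by the batch limit (Theorem 4.3). This is the main result.

(ii) The proof replaces linearization by an approximation of ISGD by its mini-batch version (Proposition 3.1), a non-asymptotic stability bound (Theorem 4.1), and a forgetting property that needs no strict convexity (Theorem 4.2).

(iii) We deduce that the batch rate and limit law can be attained in one pass without tuning, and that valid intervals follow (Sect. 5).

Table 1 compares the scope of these results with earlier ones.

**Table 1.** Features allowed by limit theorems for stochastic gradient iterates.

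| | Update | Nonsmooth loss | Flat minimum | Infinite variance | Random limiting curvature |
|---|---|---|---|---|---|
| Asi and Duchi (2019); Lee et al. (2022) | implicit | ✗ | ✗ | ✗ | ✗ |
| Flamand and Brunel (2026) | explicit | ✓ | ✗ | ✗ | ✗ |
| Zhang et al. (2026) | explicit | ✗ | ✓ | ✗ | ✗ |
| Blanchet et al. (2026) | explicit | ✗ | ✗ | ✓ | ✗ |
| This work | implicit | ✓ | ✓ | ✓ | ✓ |

## 2 Preliminary

A positive sequence $a_m$ is *regularly varying with index* $\iota$ if $a_{\lfloor tm\rfloor}/a_m\to t^\iota$ for every $t>0$.

**Assumption A1.** Each $\ell(z,\cdot)$ is a finite convex function on $\mathbb R^p$, and each $\ell(\cdot,\theta)$ is measurable.

**Assumption A2.** There are a point $\theta_\star$ and regularly varying sequences $r_m$, of index $-\rho<0$, and $b_m$, of index $h\in(0,1)$, with the following property. For
$$f_{m,k}(u)=\frac{\ell(Z_k,\theta_\star+r_mu)-\ell(Z_k,\theta_\star)}{r_mb_m},\qquad F_m=\sum_{k=1}^mf_{m,k}, \tag{3}$$
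the finite-dimensional distributions of $F_m$ converge to those of a real-valued process $F$.

We use two standard facts.

- For finite convex processes, convergence of finite-dimensional distributions implies convergence in law for the locally uniform topology (Davis et al., 1992). In particular, $F$ may be taken convex.
- A limit of sums that are i.i.d. within each row is infinitely divisible (Feller, 1971, Ch. XVII). If $N/m\to t$, then $\sum_{k\le N}f_{m,k}$ converges in law to a convex process $F^{[t]}$, whose characteristic functions are the $t$-th powers of those of $F$.

**Assumption A3.** Almost surely, the minimizers of $F$ form a nonempty bounded set. Equivalently, $F(u)\to\infty$ as $\|u\|\to\infty$.

**Assumption A3′.** Almost surely, $F$ has exactly one minimizer.

**Remark 2.1.** Assumptions A1, A2 and A3′ are the usual hypotheses for
$$r_n^{-1}(\hat\theta_n-\theta_\star)\xrightarrow{d}\operatorname{argmin}F .$$
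We have added only the conditions on the normalizing sequences. Here $r_m$ is the batch rate, and $b_m$ is the size of a sum of $m$ gradients. Regular problems have $r_m=m^{-1/2}$ and $b_m=m^{1/2}$. The risk $L$ need not be finite, since A2 and A3 serve to define $\theta_\star$.

Except in Theorem 4.1 and Sect. 5.1, the learning rate is
$$\gamma_n=\gamma_1n^{-\gamma},\qquad \gamma_1>0,\ \gamma>0. \tag{R}$$
Put
$$\eta_m=r_m/b_m,\qquad \nu=\rho+h,\qquad m(x)=\max\{m:\eta_m\ge x\}.$$
As $x\downarrow0$, we have $\eta_{m(x)}\sim x$ and $m(tx)/m(x)\to t^{-1/\nu}$ (Bingham et al., 1987, Theorem 1.5.12).

For any $m$, the rescaled iterate $X_k=(\theta_k-\theta_\star)/r_m$ satisfies
$$X_k=\operatorname{prox}_{w_kf_{m,k}}(X_{k-1}),\qquad w_k=\gamma_k/\eta_m. \tag{4}$$
We call (4) the recursion *at level $m$*.

**Notation.** $B_R$ is the closed ball of radius $R$ about the origin. Constants $c,C>0$ may change between lines. $\mathcal M$ is the space of nonexpansive maps of $\mathbb R^p$ with the topology of pointwise, equivalently locally uniform, convergence. It is Polish, composition is continuous on it, and it contains all proximity operators. The map $G\mapsto\operatorname{prox}_G$ is continuous for locally uniform convergence of finite convex functions.

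## 3 Approximation of ISGD by mini-batch ISGD

Lee et al. (2022) compare an implicit step with an explicit one, which requires a Lipschitz gradient. We instead compare a block of implicit steps with one implicit step on the summed loss. Assumption A2 describes exactly this sum.

**Proposition 3.1** (Limiting flow). *Assume A1 and A2. Let $m\to\infty$ and $N/m\to T>0$, and let deterministic weights satisfy $\max_{k\le N}|w_k-1|\to0$. Then*
$$\Phi_m=\operatorname{prox}_{w_Nf_{m,N}}\circ\cdots\circ\operatorname{prox}_{w_1f_{m,1}}$$
*converges in law in $\mathcal M$ to a random map $\Phi^T$. This map is also the limit in law, as $K\to\infty$, of*
$$\operatorname{prox}_{G_K}\circ\cdots\circ\operatorname{prox}_{G_1},\qquad G_1,\dots,G_K\ \text{independent copies of }F^{[T/K]}. \tag{5}$$
*The composition of independent copies of $\Phi^T$ and $\Phi^{T'}$ has the law of $\Phi^{T+T'}$.*

Thus the law of $\Phi^T$ depends only on that of $F$. One may view $\Phi^T$ as the gradient flow driven by the increments of $t\mapsto F^{[t]}$. The proposition rests on a deterministic inequality.

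**Lemma 3.1.** *Let $f_k(u)=\xi_k^Tu+q_k(u)$, $1\le k\le N$, be finite convex functions. Put $G=\sum_kf_k$ and $x_k=\operatorname{prox}_{f_k}(x_{k-1})$. Suppose the subgradients of $q_k$ have norm at most $\Lambda_k$ on a ball containing $x_1,\dots,x_N$. Then, for every $y$,*
$$\|x_N-\operatorname{prox}_G(y)\|^2\le\|x_0-y\|^2+4\mathcal E,\qquad \mathcal E=\sum_{k}\Lambda_k\Big(\Big\|\sum_{i>k}\xi_i\Big\|+\sum_{i>k}\Lambda_i\Big).$$

Reading a cycle of incremental steps as one approximate subgradient step is an idea from deterministic optimization (Kiwiel, 2004; Bertsekas, 2011). What matters here is that $\Lambda_k$ multiplies only *later* observations. There is no term $\Lambda_k^2$, because the update is implicit. The error therefore remains small even when a single observation changes the curvature by order one.

## 4 Proximal Robbins-Monro

### 4.1 Stability

Fix $\kappa\in(0,1)$ with $(1+\kappa)h<1$.

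**Theorem 4.1** (Non-asymptotic error bound). *Under A1–A3 there are constants $c,C,m_0$ such that the following holds. For all $m\ge m_0$, all $n$, all deterministic step sizes $\gamma_1,\dots,\gamma_n\in(0,\eta_m]$, all $\theta_0$ and all $t>0$,*
$$P\bigg(\|\theta_n-\theta_\star\|>t\,r_m+\Big(\|\theta_0-\theta_\star\|-c\,\frac{b_m}{m}\sum_{k=1}^n\gamma_k\Big)_+\bigg)\le Ct^{-\kappa}. \tag{6}$$

With step size $x$, ISGD thus eventually reaches the accuracy of the batch estimator based on $m(x)$ observations. The assumptions are local, but the bound holds from every starting point.

**Theorem 4.2** (Forgetting). *Under A1–A3, for every $R$, the diameter of $\Phi^T(B_R)$ tends to zero in probability as $T\to\infty$. There is a unique law $\pi_F$ invariant under all $\Phi^T$, and $\Phi^T(x)\xrightarrow{d}\pi_F$ for every $x$. Unless the origin minimizes $F$ almost surely, the support of $\pi_F$ contains a line.*

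### 4.2 Limiting distribution

**Theorem 4.3** (Transfer principle). *Assume A1–A3 and (R) with $0<\gamma<\min(1,\nu)$. Put $s_n=r_{m(\gamma_n)}$. For every $\gamma_1>0$ and every $\theta_0$,*
$$s_n^{-1}(\theta_n-\theta_\star)\xrightarrow{d}\pi_F .$$

The rate is $s_n=\gamma_n^{\rho/\nu+o(1)}$. By the last part of Theorem 4.2, the limit is nondegenerate whenever the batch limit is. Two problems with the same $F$ have the same ISGD limit, however much their losses differ. Sect. 6 identifies $\pi_F$ in several cases.

## 5 Attaining the batch rate

### 5.1 Point estimation

Under (R) with $\gamma<\nu$, the rate $s_n$ is slower than $r_n$. Theorem 4.1 lets us close this gap without knowing $r_m$ or $b_m$. We use step decay, studied for least squares by Ge et al. (2019).

A *run with stage lengths* $N_1,\dots,N_J$ applies (2) with step size $2^{-j}$ for $N_j$ iterations, for $j=1,\dots,J$ in turn. Let $J_n=\lceil\log n\,\log\log n\rceil$, and consider three estimators.

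- **Single run.** $\theta_n^{\rm run}$ is the end point of the run with $J_n$ stages, each of length $\lfloor n/J_n\rfloor$.
- **Selected run.** For each $J\le J_n$, perform the run with $N_j=\lfloor n/(4(J-j+1)^2)\rfloor$. These runs proceed in parallel within the first half of the data. $\theta_n^{\rm sel}$ is the end point with the smallest total loss on the second half.
- **Refinement.** Compute $\tilde\theta=\theta_{n'}^{\rm sel}$ from the first $n'=\lfloor n/\log\log n\rfloor$ observations. Draw $v_1,\dots,v_{J_n}$ independently and uniformly from $B_1$. Among the points $\tilde\theta+2^{-j}v_i$ with $i,j\le J_n$, let $\theta_n^{\rm ref}$ have the smallest total loss on the remaining data.

Each estimator uses one pass. They store $O(p)$, $O(pJ_n)$ and $O(pJ_n^2)$ numbers, respectively.

**Theorem 5.1.** *Under A1–A3, for every $\theta_0$,*

*(a) $\theta_n^{\rm run}-\theta_\star=O_P(r_{\lfloor n/J_n\rfloor})$;*

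*(b) $\theta_n^{\rm sel}-\theta_\star=O_P(r_n)$;*

*(c) if A3′ holds, then $\theta_n^{\rm ref}-\hat\theta_n=o_P(r_n)$, so that $r_n^{-1}(\theta_n^{\rm ref}-\theta_\star)\xrightarrow{d}\operatorname{argmin}F$.*

For regular problems, matching the batch estimator in one pass is the known role of averaging (Asi and Duchi, 2019) and of the method of Frostig et al. (2015). Part (c) extends this conclusion to all problems satisfying our assumptions. Its random search is useful only for small $p$.

### 5.2 Inference

A covariance estimator is of no help when the rate and the form of the limit are unknown. Once a limit law is available, however, one can use self-normalized subsampling (Romano and Wolf, 1999; for SGD, Blanchet et al., 2026).

Take either proxRM or the refinement, and fix $d\in\mathbb R^p$. Apply the estimator separately to the two halves of the sample. Let $M$ be the mean of the two resulting estimates of $d^T\theta_\star$, and $D$ their absolute difference. Compute $M_i,D_i$ in the same way on $\lceil\log n\rceil$ disjoint blocks of $\lfloor\sqrt n\rfloor$ observations. Let $\hat q$ be the empirical $(1-\alpha)$-quantile of the ratios $|M_i-M|/D_i$, a ratio being infinite when $D_i=0$.

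**Corollary 5.1.** *Assume the conditions of Theorem 4.3 or 5.1(c), according to the estimator used, and let $Y$ be its limit. If $d^TY$ has no atoms, then for $\alpha\in(0,1)$,*
$$P\big(|M-d^T\theta_\star|\le\hat qD\big)\to1-\alpha .$$
*The interval has length $O_P(s_n)$ or $O_P(r_n)$, respectively.*

## 6 Examples

Suppose first that $F(u)=\Psi(u)+\zeta^Tu$, with $\Psi$ deterministic and differentiable. Let $\zeta_t$ be the Lévy process with $\zeta_1\overset d=\zeta$. Then $\Phi^T$ is the flow of
$$dX_t=-\nabla\Psi(X_t)\,dt-d\zeta_t. \tag{7}$$

To see this, let $x_j$ be the successive points in (5), and put $\delta=T/K$. Then $y_j=x_j+\zeta_{j\delta}$ is the backward Euler scheme for $\dot y=-\nabla\Psi(y-\zeta_t)$. The scheme is pathwise bounded, because $\|y_j\|\le\|y_{j-1}\|+\delta\|\nabla\Psi(-\zeta_{j\delta})\|$. It converges by the Arzelà–Ascoli theorem, since monotonicity of $\nabla\Psi$ makes the solution unique.

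In Sects. 6.1 and 6.2 we assume that, for some $\beta>1$,
$$r^{-\beta}\big[L(\theta_\star+ru)-L(\theta_\star)\big]\to\Psi(u)\qquad(r\downarrow0), \tag{8}$$
where $\Psi$ is finite, differentiable and positive away from the origin.

### 6.1 Finite variance

Suppose $\ell(Z,\cdot)$ has a square-integrable Lipschitz constant near $\theta_\star$. By (8), its directional derivatives at $\theta_\star$ have mean zero. Convexity then makes it almost surely differentiable there, with a centered gradient $g$. Let $\mathcal I=\mathbf E[gg^T]$, $b_m=m^{1/2}$ and $r_m=m^{-1/(2\beta-2)}$.

The variable $F_m(u)-m^{-1/2}\sum_{k\le m}g(Z_k)^Tu$ has mean tending to $\Psi(u)$. Its variance tends to zero by dominated convergence. Hence A2 and A3 hold with $\zeta\sim\mathcal N(0,\mathcal I)$. For $0<\gamma<\min\{1,\beta/(2\beta-2)\}$,
$$\gamma_n^{-1/\beta}(\theta_n-\theta_\star)\xrightarrow{d}\text{the invariant law of (7)} .$$
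When $p=1$ and $\mathcal I>0$, this law has density proportional to $\exp(-2\Psi/\mathcal I)$.

*Regular problems.* If $\Psi(u)=\frac12u^T\mathcal Hu$, the limit is $\mathcal N(0,\Sigma)$ with $\mathcal H\Sigma+\Sigma\mathcal H=\mathcal I$. For $\gamma\in(1/2,1)$ this is the limit found by Lee et al. (2022). It now holds for all $\gamma\in(0,1)$ and for nonsmooth losses.

*Quantiles.* Take the unsmoothed loss $\max(0,\theta-Z)-\alpha(\theta-Z)$. Suppose $P(Z\le\theta_\star\pm t)-\alpha\sim\pm c_\pm t^{\beta-1}$ as $t\downarrow0$, with $c_\pm>0$. The limiting density is proportional to
$$\exp\Big(-\frac{2c_{\operatorname{sgn}u}|u|^\beta}{\beta\alpha(1-\alpha)}\Big).$$
This covers densities of $Z$ that vanish, jump or blow up at the quantile.

*The quartic.* For $\ell=\theta^4/4+Z\theta$ with $Z\sim\mathcal N(0,\sigma^2)$ and $\gamma<2/3$, the limit of $\gamma_n^{-1/4}\theta_n$ has density proportional to $\exp(-u^4/(2\sigma^2))$. Explicit SGD diverges here with positive probability, since one large iterate starts a sequence of growing overshoots.

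### 6.2 Infinite variance

Let $\ell(Z,\theta)=L(\theta)+Z^T\theta$. Suppose $m^{-1/a}\sum_{k\le m}Z_k$ converges to an $a$-stable vector $\zeta$, with $1<a<2$. Take $b_m=m^{1/a}$ and $r_m=(b_m/m)^{1/(\beta-1)}$. Theorem 4.3 gives the rate
$$s_n\sim\gamma_n^{(a-1)/(a+\beta-2)}$$
and the invariant law of (7) with stable noise. Flatness and heavy tails may therefore occur together.

### 6.3 Random curvature

Consider least squares with $Y=X\theta_\star+\varepsilon$, where $\varepsilon\sim\mathcal N(0,1)$ is independent of the scalar covariate $X$. Suppose $P(|X|>t)\sim t^{-a}$ with $1<a<2$. The risk is infinite except at $\theta_\star$.

With $r_m=m^{-1/a}$ and $b_m=m^{1/a}$, conditioning on the covariates gives
$$F(u)=\tfrac12Au^2-\sqrt A\,Nu .$$
Here $A$ is the positive $(a/2)$-stable limit of $m^{-2/a}\sum_{k\le m}X_k^2$, and $N$ is an independent standard normal variable. There is no deterministic drift to linearize. Nevertheless, $\gamma_n^{-1/2}(\theta_n-\theta_\star)$ has a nondegenerate limit for every $\gamma\in(0,1)$. Theorem 5.1(b) attains the rate $n^{-1/a}$, which is faster than $n^{-1/2}$.

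## 7 Conclusion

Under A1–A3, finding the asymptotic distribution of ISGD reduces to the calculation already needed for the batch estimator. The implicit update thus carries over the limit theory that convexity provides in the batch setting.

Several cases are not covered. Assumption A2 uses one scale for all directions and a finite limit, so it excludes constraints and minima such as $\theta_1^2+\theta_2^4$. The data are independent. Zhang et al. (2026) do treat separable mixed exponents and Markovian noise in their smooth setting. We give no limit law at the endpoint $\gamma=\min(1,\nu)$ or for the averaged iterate. All limits are taken for a fixed distribution and dimension.

## A Proofs of main results

### A.1 Preliminary

Let $\mathcal F_k=\sigma(Z_1,\dots,Z_k)$, and let $g(z)$ be the subgradient of $\ell(z,\cdot)$ at $\theta_\star$ of least norm. Write
$$f_{m,k}(u)=\xi_{m,k}^Tu+q_{m,k}(u),\qquad \xi_{m,k}=g(Z_k)/b_m .$$
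Then $q_{m,k}$ is convex, nonnegative and zero at the origin. With $\mathbf e_j$ the standard basis vectors, define
$$\Lambda^R_{m,k}=\frac1R\sum_{j=1}^p\big[f_{m,k}(2R\sqrt p\,\mathbf e_j)+f_{m,k}(-2R\sqrt p\,\mathbf e_j)\big].$$
The linear terms cancel, and the convex hull of these $2p$ points contains $B_{2R}$. Hence $q_{m,k}\le R\Lambda_{m,k}^R$ on $B_{2R}$. It follows that every subgradient of $q_{m,k}$ on $B_R$ has norm at most $\Lambda^R_{m,k}$.

Let
$$\psi(x)=\min(\|x\|^2,\|x\|^{1+\kappa}),\qquad V(x)=(1+\|x\|^2)^{(1+\kappa)/2}-1 .$$
The function $V$ is convex and $c\psi\le V\le C\psi$. Also $\psi(wx)\le C|w|\psi(x)$ for bounded $w$. Integrating the bound $\|\nabla^2V(x)\|\le C(1+\|x\|)^{\kappa-1}$ along a segment gives
$$V(x+v)\le V(x)+\nabla V(x)^Tv+C\psi(v). \tag{A.1}$$
For a martingale with $M_0=0$, (A.1) and Doob's inequality yield
$$V(t)\,P\Big(\max_{k\le N}\|M_k\|\ge t\Big)\le\mathbf EV(M_N)\le C\sum_{k\le N}\mathbf E\psi(M_k-M_{k-1}). \tag{A.2}$$

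**Lemma A.1.** *Assume A1 and A2.*

*(a) $\mathbf Eg(Z)=0$ and $\sup_m m\mathbf E\psi(\xi_{m,1})<\infty$.*

*(b) For all $R$ and $A$, $\sup_m m\mathbf E\min(\Lambda^R_{m,1},A)<\infty$. Moreover, $\sup_m mP(\Lambda^R_{m,1}>A)\to0$ as $A\to\infty$.*

*(c) $\sum_{k\le m}\xi_{m,k}$ converges in law to a vector $\zeta$ with mean zero.*

*(d) If A3 also holds, there are $R_0,K_0\ge1$, $c_0>0$ and $m_0$ such that*
$$m\,\mathbf E[q_{m,1}(u)\mathbf 1_{E_{m,1}}]\ge c_0\qquad(m\ge m_0,\ \|u\|=R_0),$$
*where $E_{m,k}=\{\Lambda^{R_0}_{m,k}\le K_0,\ \|\xi_{m,k}\|\le K_0\}$.*

**Lemma A.2.** *Let $q\ge0$ be finite and convex with $q(0)=0$, and let its subgradients on $B_{R_0}$ have norm at most $\Lambda$. Let $\|x\|\ge R_0$ and $\hat x=R_0x/\|x\|$. For $0\le w'\le w$ and every $y$,*
$$\|y\|^2-\|\operatorname{prox}_{wq}(y)\|^2\ge\Big(2w'\frac{\|x\|}{R_0}q(\hat x)-2w'\Lambda\|y-x\|-w'^2\Lambda^2\Big)_+ .$$

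Recursion (4) reads $X_k=\operatorname{prox}_{w_kq_{m,k}}(X_{k-1}-w_k\xi_{m,k})$. This proximity operator fixes the origin, so $\|X_k\|\le\|X_{k-1}-w_k\xi_{m,k}\|$. For bounded weights, (A.1) and Lemma A.1(a) give
$$\mathbf E[V(X_k)\mid\mathcal F_{k-1}]\le V(X_{k-1})+Cw_k/m .$$
The maximal inequality for nonnegative supermartingales then gives
$$V(t)\,P\Big(\max_{k\le N}\|X_k\|\ge t\Big)\le V(X_0)+\frac Cm\sum_{k\le N}w_k . \tag{A.3}$$

### A.2 Proof of Proposition 3.1

Divide $\{1,\dots,N\}$ into $K\ge T$ consecutive blocks of equal length, up to rounding. Let $G_{m,j}$ be the sum of $w_kf_{m,k}$ over block $j$, and put
$$\Pi_{m,K}=\operatorname{prox}_{G_{m,K}}\circ\cdots\circ\operatorname{prox}_{G_{m,1}} .$$
By (A.2) and Lemma A.1(a,b), replacing the weights by one changes $G_{m,j}(u)$ by $o_P(1)$. For fixed $K$, therefore, $\Pi_{m,K}$ converges in law to (5).

Fix $R$. Let $\mathcal E_j$ be the error in Lemma 3.1 for block $j$, formed from $w_k\xi_{m,k}$ and $w_k\Lambda^R_{m,k}$. We claim that, for every $\epsilon>0$,
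$$\lim_{K\to\infty}\limsup_{m\to\infty}P\Big(\sum_{j\le K}\mathcal E_j>\epsilon\Big)=0. \tag{A.4}$$

By Lemma A.1(b), we may replace every $\Lambda^R_{m,k}$ by $\min(\Lambda^R_{m,k},A)$, at a cost in probability that is arbitrarily small for large $A$. Each truncated variable has mean at most $C/m$. It is independent of the factor that it multiplies in $\mathcal E_j$. That factor involves at most $2Tm/K$ observations when $m$ is large. By (A.2), Jensen's inequality for $V$, and Lemma A.1(b), its mean is at most $C\sqrt{T/K}$. The truncated sum thus has mean at most $CT\sqrt{T/K}$, which proves (A.4).

For a fixed starting point $x$, (A.3) shows that the path stays in $B_R$ with probability arbitrarily close to one when $R$ is large. On that event, applying Lemma 3.1 block by block gives
$$\|\Phi_m(x)-\Pi_{m,K}(x)\|^2\le4\sum_j\mathcal E_j .$$

Metrize $\mathcal M$ by $\sum_i2^{-i}\min(1,\|\phi(x_i)-\phi'(x_i)\|)$, where $\{x_i\}$ is dense. This metric is complete. The bounded Lipschitz distance between the laws of $\Phi_m$ and $\Pi_{m,K}$ tends to zero as $m\to\infty$ and then $K\to\infty$. Hence the laws of (5) form a Cauchy sequence, and the law of $\Phi_m$ has the same limit. The composition property follows by splitting the data into two parts. ∎

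### A.3 Proof of Theorem 4.1

Work at level $m\ge m_0$, so that $w_k\le1$. Let $W(x)=(A^2+\|x\|^2)^{1/2}$, where $A\ge\max(R_0,K_0)$ will be chosen below.

*One step.* Drop the indices and write $x=X_{k-1}$, $y=x-w\xi$ and $\Lambda=\Lambda^{R_0}$. The function $W$ is 1-Lipschitz, and its Hessian has norm at most $1/A$. Therefore
$$W(y)\le W(x)+w\big[-\nabla W(x)^T\xi+\min(\|\xi\|^2/A,\,2\|\xi\|)\big].$$
Also $W(X_k)\le W(y)$ in all cases.

If $\|x\|\ge A$ and $E$ occurs, then $W(y)\le3\|x\|$. Lemma A.2 with $w'=w$ gives
$$W(y)-W(X_k)\ge\frac{\|y\|^2-\|X_k\|^2}{6\|x\|}\ge w\Big[\frac{q(\hat x)}{3R_0}-\frac{K_0\Lambda}{2A}\Big].$$
Taking $\hat x=R_0\mathbf e_1$ when $x=0$, define
$$D_k=-\nabla W(x)^T\xi+\min(\|\xi\|^2/A,\,2\|\xi\|)-\mathbf 1_E\Big[\frac{q(\hat x)}{3R_0}-\frac{K_0\Lambda}{2A}\Big].$$
For $\|x\|\ge A$ we have shown that $W(X_k)\le W(x)+wD_k$. For $\|x\|<A$, the bound $q(\hat x)\le R_0\Lambda$ gives $W(X_k)\le\sqrt2A+K_0/3+wD_k$. In both cases,
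$$W(X_k)\le\max\{W(X_{k-1}),2A\}+w_kD_k. \tag{A.5}$$

Since $\min(\|\xi\|^2/A,2\|\xi\|)\le2A^{-\kappa}\psi(\xi)$, Lemma A.1 gives
$$m\,\mathbf E[D_k\mid\mathcal F_{k-1}]\le CA^{-\kappa}-\frac{c_0}{3R_0}+\frac CA ,$$
with $C$ independent of $A$. Fix $A$ so large that the right side is at most $-2c$, for some $c\in(0,1)$. Moreover, $|D_k|\le3\|\xi\|+\Lambda\mathbf 1_E$, so $\mathbf E[\psi(D_k)\mid\mathcal F_{k-1}]\le C/m$.

*Many steps.* Put
$$t_k=\frac1m\sum_{i\le k}w_i,\qquad M_k=\sum_{i\le k}w_i\big(D_i-\mathbf E[D_i\mid\mathcal F_{i-1}]\big),$$
and
$$\Delta=\max_{0\le j\le n}\{M_n-M_j-c(t_n-t_j)\}.$$
Unrolling (A.5), as for Lindley's queueing recursion, gives
$$\|X_n\|\le2A+\Delta+(\|X_0\|-ct_n)_+ . \tag{A.6}$$

The increments of $M$ satisfy $\mathbf E\psi(M_k-M_{k-1})\le C(t_k-t_{k-1})$. Apply (A.2) starting from the first $j$ with $t_n-t_j\le a$. This gives
$$P\Big(\max_{j:\,t_n-t_j\le a}|M_n-M_j|>2y\Big)\le Ca\,y^{-1-\kappa}\qquad(y\ge1).$$
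If $\Delta>t$, there are $l\ge0$ and $j$ such that $t_n-t_j\le2^lt$ and $M_n-M_j>c2^{l-1}t$. Hence, for $t\ge4/c$,
$$P(\Delta>t)\le C\sum_{l\ge0}(2^lt)^{-\kappa}\le Ct^{-\kappa}.$$

Finally, multiply (A.6) by $r_m$ and use $r_mt_n=(b_m/m)\sum_k\gamma_k$. Enlarging $C$ absorbs the term $2A$ and small values of $t$. ∎

### A.4 Proof of Theorem 4.2

Let $\mathcal S\subset\mathcal M$ be the closure of the union, over $T>0$, of the supports of the laws of $\Phi^T$. By Proposition 3.1, $\mathcal S$ is closed under composition. Let $U$ be the linear span of the support of $\zeta$, and write $\tau_a(x)=x+a$. All weights at level $m$ equal one in this proof.

We first show that $\mathcal S$ contains enough translations to cancel the noise. We then show that cancelling the noise brings any two points near the origin.

*Step 1: $\tau_a\in\mathcal S$ for every $a\in U$.* Fix $z$ in the support of $\zeta$, and fix $R\ge1$ and $\epsilon\in(0,1)$. For $\delta\in(0,1)$, let $N=\lfloor\delta m\rfloor$ and $\Xi=\sum_{k\le N}\xi_{m,k}$. By Lemma A.1(c) and regular variation, $\Xi\xrightarrow{d}\delta^h\zeta$.

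By (A.3), the path from the origin stays in $B_R$ with probability at least $1-C\delta$. By nonexpansiveness, all paths from $B_R$ then stay in $B_{2R}$, and so
$$\sup_{x\in B_R}\|\Phi_m(x)-x+\Xi\|\le\sum_{k\le N}\Lambda^{2R}_{m,k}.$$
By Lemma A.1(b), the right side exceeds $\epsilon\delta^h$ with probability at most $C\delta^{1-h}/\epsilon$. Since $h<1$, both exceptional probabilities vanish as $\delta\to0$. In contrast, $P(\|\zeta-z\|<\epsilon)$ is positive and does not depend on $\delta$.

For every small $\delta$, the portmanteau theorem therefore gives a map $\phi\in\mathcal S$ with
$$\sup_{x\in B_R}\|\phi(x)-x+\delta^hz\|\le2\epsilon\delta^h .$$
For $t>0$, its $\lfloor t\delta^{-h}\rfloor$-fold iterate is within $2\epsilon t+\delta^h\|z\|$ of $\tau_{-tz}$ on the ball of radius $R-t(\|z\|+2)$. Letting $\delta\to0$, $\epsilon\to0$ and $R\to\infty$ shows that $\tau_{-tz}\in\mathcal S$.

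Because $\mathbf E\zeta=0$, a linear functional that is nonnegative on the support of $\zeta$ vanishes there. The closed convex cone generated by this support is thus $U$. This proves Step 1.

*Step 2: the iteration without noise approaches the origin.* Fix $x$ and $\epsilon\in(0,1)$. Let $\tilde X_0=x$ and $\tilde X_k=\operatorname{prox}_{q_{m,k}}(\tilde X_{k-1})$. The norm of $\tilde X_k$ never increases.

Choose an integer $J\ge2$ with $R_0J^{-\rho}<\epsilon$. The process $Y_k=(r_m/r_{Jm})\tilde X_k$ satisfies $Y_k=\operatorname{prox}_{wq_{Jm,k}}(Y_{k-1})$, where $w=\eta_m/\eta_{Jm}\ge1$ for large $m$. Apply Lemma A.2 with both points equal to $Y_{k-1}$ and a small fixed $w'$. Whenever $\|Y_{k-1}\|\ge R_0$, Lemma A.1(b,d) gives
$$\mathbf E\big[\|Y_{k-1}\|^2-\|Y_k\|^2\,\big|\,\mathcal F_{k-1}\big]\ge\frac{2w'c_0-Cw'^2}{Jm}\ge\frac c{Jm}.$$
The expected time for $Y_k$ to enter $B_{R_0}$ is therefore $O(m)$. Hence, for all large $T$ and $m$,
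$$P(\|\tilde X_{\lfloor Tm\rfloor}\|\le\epsilon)\ge7/8 .$$

*Step 3: for all $x,x'$ and $\epsilon\in(0,1)$, some $\phi\in\mathcal S$ maps both points into $B_{3\epsilon}$.* Choose $T$ so that Step 2 applies to both points. Divide $\{1,\dots,\lfloor Tm\rfloor\}$ into $K$ blocks as in Appendix A.2. For block $j$, let $\Phi_{m,j}$ be the ISGD map, and let $\Xi_j$ and $Q_j$ be the sums of the $\xi_{m,k}$ and the $q_{m,k}$. Define
$$\hat\Phi_m=\Phi_{m,K}\circ\tau_{\Xi_K}\circ\cdots\circ\Phi_{m,1}\circ\tau_{\Xi_1}.$$

Let $H$ be the largest norm along the unmodified ISGD path from the origin. By (A.2) and (A.3), there is an $R$, independent of $K$ and $m$, such that
$$\max(\|x\|,\|x'\|)+1+\max_j\|\Xi_j\|+2H\le R \tag{A.7}$$
with probability at least $3/4$. For this $R$, use (A.4) to choose $K$ so that $4\sum_j\mathcal E_j\le\epsilon^2$ with probability at least $3/4$ for large $m$. Work on the intersection of these two events.

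Let $y_0=x$ and $y_j=\operatorname{prox}_{Q_j}(y_{j-1})$. Then $\|y_j\|\le\|x\|$ and $y_j=\operatorname{prox}_{G_{m,j}}(y_{j-1}+\Xi_j)$. Let $\hat y_j$ be the image of $x$ after $j$ blocks of $\hat\Phi_m$. We show by induction that
$$\|\hat y_j-y_j\|^2\le4\sum_{i\le j}\mathcal E_i .$$
If this holds for $j-1$, then block $j$ starts at a point of norm at most $\|x\|+1+\|\Xi_j\|$. Comparing it with the path from the origin, we see from (A.7) that it stays in $B_R$. Lemma 3.1 now gives the bound for $j$.

Lemma 3.1 with zero linear parts also gives $\|\tilde X_{\lfloor Tm\rfloor}-y_K\|\le\epsilon$. The same bounds hold for $x'$. Together with Step 2, this shows that $\hat\Phi_m$ maps both points into $B_{3\epsilon}$ with probability at least $1/4$.

The tuples $(\Phi_{m,j},\Xi_j)_{j\le K}$ are tight. In any subsequential limit, the maps lie in $\mathcal S$ and the vectors lie in $U$, almost surely. By Step 1, the corresponding limit of $\hat\Phi_m$ lies in $\mathcal S$. The portmanteau theorem finishes Step 3.

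*Step 4: forgetting.* Fix $\epsilon>0$. By Step 3, each pair $x,x'$ has a time $T$ with $P(\|\Phi^T(x)-\Phi^T(x')\|<\epsilon/2)>0$. By nonexpansiveness, this persists at later times, and for nearby pairs with $\epsilon$ in place of $\epsilon/2$. By compactness, for each $R$ there are $T_R$ and $\lambda_R>0$ such that
$$P(\|\Phi^{T_R}(x)-\Phi^{T_R}(x')\|\le\epsilon)\ge\lambda_R\qquad(x,x'\in B_R).$$

Now fix $x,x'$ and put $\omega(T)=P(\|\Phi^T(x)-\Phi^T(x')\|>\epsilon)$. This function decreases to a limit $\omega_\infty$. Theorem 4.1 implies that $P(\|\Phi^T(x)\|>\|x\|+t)\le Ct^{-\kappa}$, uniformly in $T$.

If $\omega_\infty>0$, choose $R$ so that, at each time $T$, both images lie in $B_R$ with probability at least $1-\omega_\infty/2$. Then
$$\omega(T+T_R)\le\omega(T)-\lambda_R\omega_\infty/2$$
for every $T$, which is impossible. Hence $\omega_\infty=0$. A finite net of $B_R$ gives the statement about the diameter.

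*Step 5: the invariant law.* We use backward iteration (Diaconis and Freedman, 1999). Write $\Phi^{T+T'}(0)\overset d=\Phi^T(Y)$, where $Y$ is an independent copy of $\Phi^{T'}(0)$. The variable $Y$ is tight uniformly in $T'$. By Step 4, the laws of $\Phi^T(0)$ are Cauchy as $T\to\infty$. Their limit $\pi_F$ is invariant by the composition property. Step 4 also gives uniqueness and convergence from every starting point.

Every map in $\mathcal S$ sends the support of $\pi_F$ into itself. That support therefore contains the origin by Step 3, and contains $U$ by Step 1. If $U=\{0\}$, then $F_m(u)\ge\sum_{k\le m}\xi_{m,k}^Tu=o_P(1)$. In that case $F\ge0=F(0)$ almost surely. ∎

### A.5 Proof of Theorem 4.3

*Tightness.* Let $M=m(\gamma_{\lfloor n/2\rfloor})=n^{\gamma/\nu+o(1)}$, and define $\delta>0$ by $2\delta=1-\max(\gamma,\gamma/\nu)$. Fix an integer $J$ so large that
$$\frac{\gamma\rho}{\nu J}<\delta,\qquad 1-\gamma-\frac1J>\frac{1-\gamma}{1+\kappa}.$$
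Divide $(n/2,n]$ into $J$ equal blocks, up to rounding. On block $j$, apply Theorem 4.1 conditionally on the past, at level $m_j=\lfloor M^{j/J}\rfloor$. For large $n$, the step sizes are at most $\eta_M\le\eta_{m_j}$, as required.

Let $d_j=c(b_{m_j}/m_j)\sum\gamma_k$, with the sum taken over block $j$. This is the distance subtracted in (6). Since $m\eta_m=m^{1-\nu+o(1)}$, for large $n$ we have
$$d_1\ge n^{1-\gamma-1/J},\qquad d_j\ge n^{2\delta-o(1)}r_{m_j},\qquad r_{m_{j-1}}\le n^\delta r_{m_j}\quad(j\ge2).$$

By (A.3) at level one, the error at time $\lfloor n/2\rfloor$ is $O_P(n^{(1-\gamma)/(1+\kappa)})=o_P(d_1)$. If block $j$ starts within $d_j$ of $\theta_\star$, then by (6) it ends within $n^{\delta/2}r_{m_j}$ with probability tending to one. For $j<J$, this radius is smaller than $d_{j+1}$.

By induction, the last block starts within $d_J$ of $\theta_\star$ with probability tending to one. Since $r_M/s_n$ is bounded, one more application of (6) gives
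$$\limsup_nP(\|\theta_n-\theta_\star\|>Rs_n)\le CR^{-\kappa}. \tag{A.8}$$

*Identification.* Fix $T$, and put $m=m(\gamma_n)$ and $N=\lfloor Tm\rfloor$. Since $\gamma<\nu$, we have $N/n\to0$. The weights $\gamma_k/\eta_m$ of the last $N$ steps therefore tend to one uniformly, and $s_{n-N}/s_n\to1$.

Let $\Phi_m$ be the level-$m$ map formed by these steps. Then
$$s_n^{-1}(\theta_n-\theta_\star)=\Phi_m\big(s_n^{-1}(\theta_{n-N}-\theta_\star)\big).$$
By Proposition 3.1 and (A.8),
$$\limsup_nP\big(\|s_n^{-1}(\theta_n-\theta_\star)-\Phi_m(0)\|>\epsilon\big)\le CR^{-\kappa}+P\big(\operatorname{diam}\Phi^T(B_R)\ge\epsilon\big),$$
where $C$ does not depend on $T$. Also $\Phi_m(0)\xrightarrow{d}\Phi^T(0)$. Let $T\to\infty$, using Theorem 4.2, and then let $R\to\infty$. ∎

### A.6 Proof of Theorem 5.1

Put $m_j=m(2^{-j})$. By regular variation, there are $j_0$ and $\lambda>1$ such that, for $j\ge j_0$,
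$$m_j\ge m_0,\qquad \tfrac12\eta_{m_j}\le2^{-j}\le\eta_{m_j},\qquad \lambda m_j\le m_{j+1}\le Cm_j,\qquad r_{m_j}\le Cr_{m_{j+1}}.$$

*Descent through the stages.* Let $N=\lfloor n/J_n\rfloor$ in part (a), and $N=n$ in part (b). Fix a large $K$, and let $J$ be the largest index with $m_J\le N/K$. Then $J=O(\log n)$, so $J\le J_n$ eventually. In part (b), consider the run with $J$ stages. In both cases, for large $n$,
$$T_j:=\frac{N_j}{m_j}\ge\frac{K\lambda^{J-j}}{8(J-j+1)^2}\qquad(j_0\le j\le J).$$

At level $m_j$, the distance subtracted in (6) during stage $j$ is at least $cT_jr_{m_j}/2$. Let $A_j$ be the event that stage $j$ starts within this distance of $\theta_\star$.

By (A.3) at level one, the error at the start of stage $j_0$ is $O_P(n^{1/(1+\kappa)})$. Since $T_{j_0}\ge cn/J_n^2$, we have $P(A_{j_0})\to1$. By (6), $P(A_j\setminus A_{j+1})\le CT_{j+1}^{-\kappa}$, and these bounds sum to at most $CK^{-\kappa}$. Applying (6) once more in stage $J$, we find that the iterate $\theta$ at the end of that stage satisfies
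$$P(\|\theta-\theta_\star\|>Kr_{m_J})\le CK^{-\kappa}+o(1). \tag{A.9}$$
Here $C$ is independent of $K$. Also $m_J\ge N/(CK)$, so $r_{m_J}=O(r_N)$ for fixed $K$.

*Part (a).* At level $m_J$, the weights after stage $J$ sum to at most $N\le CKm_J$. Combine (A.3) with (A.9), and then let $K$ be large.

*Part (b).* By (A.9), the closest candidate is within $O_P(r_n)$ of $\theta_\star$. At level $m=\lceil n/2\rceil$, the localized loss on the second half has the law of $F_m$.

Given $R$ and $\epsilon$, Assumption A3 provides $R'>R$ such that, for large $m$,
$$P\Big(\min_{\|u\|=R'}F_m(u)>\max_{u\in B_R}F_m(u)\Big)\ge1-\epsilon .$$
On this event, convexity implies that every point outside $B_{R'}$ has a larger loss than every point of $B_R$. The selected candidate is thus within $O_P(r_m)=O_P(r_n)$ of $\theta_\star$.

*Part (c).* Let $a_n=(\log\log n)^{\rho+2}$. Potter's bound (Bingham et al., 1987, Theorem 1.5.6) gives $r_{n'}/r_n\le C(n/n')^{\rho+1}$. By part (b), $\tilde\theta-\hat\theta_n=o_P(a_nr_n)$.

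For large $n$, some $j\le J_n$ satisfies $a_nr_n\le2^{-j}<2a_nr_n$. Fix $\epsilon>0$ and condition on the data, in an event of probability tending to one. Each point $\tilde\theta+2^{-j}v_i$ then falls within $\epsilon r_n$ of $\hat\theta_n$ with probability at least $(\epsilon/(2a_n))^p$. Since $J_n/a_n^p\to\infty$, some candidate is within $o_P(r_n)$ of $\hat\theta_n$.

Since $n'/n\to0$, (A.2) and Lemma A.1(a,b) show that the localized selection criterion equals $F_n+o_P(1)$, locally uniformly. The argument of part (b) shows that $u_n=(\theta_n^{\rm ref}-\theta_\star)/r_n$ is tight. Consequently $F_n(u_n)\le\min F_n+o_P(1)$.

In every joint subsequential limit, both $u_n$ and $(\hat\theta_n-\theta_\star)/r_n$ therefore converge to minimizers of $F$. These coincide by A3′. ∎

### A.7 Proof of Corollary 5.1

Let $Y_1,Y_2$ be independent copies of $d^TY$. The two halves of the sample are independent, so
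$$Q_n:=\frac{|M-d^T\theta_\star|}{D}\xrightarrow{d}\frac{|Y_1+Y_2|}{2|Y_1-Y_2|}.$$
Since $Y_1$ and $Y_2$ are independent and have no atoms, $(Y_1,Y_2)$ gives zero mass to every line. The limit is therefore finite and has a continuous distribution function $\Gamma$.

The ratios $|M_i-d^T\theta_\star|/D_i$ are i.i.d. and have the same limit. The rate is regularly varying with negative index, so $|M-d^T\theta_\star|/D_i\to0$ in probability, uniformly over $i$. Replacing $d^T\theta_\star$ by $M$ thus moves only an $o_P(1)$ fraction of these ratios by more than any fixed amount.

Hence the empirical distribution function of the ratios $|M_i-M|/D_i$ converges uniformly in probability to $\Gamma$. It follows that $\Gamma(\hat q)\to1-\alpha$ in probability. Since $\Gamma(Q_n)$ is asymptotically uniform, $P(Q_n\le\hat q)\to1-\alpha$. Finally, $\hat q=O_P(1)$, which gives the bound on the length. ∎

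## B Proofs of technical lemmas

**Proof of Lemma 3.1.** Write $x_{k-1}-x_k=\xi_k+v_k$ with $v_k\in\partial q_k(x_k)$. For every $u$,
$$q_k(u)\ge q_k(x_k)+v_k^T(u-x_k)\ge q_k(x_N)+v_k^T(u-x_N)-2\Lambda_k\|x_N-x_k\| .$$
Moreover, $\|x_N-x_k\|\le\|\sum_{i>k}\xi_i\|+\sum_{i>k}\Lambda_i$. Adding the linear parts and summing over $k$ gives
$$G(u)\ge G(x_N)+(x_0-x_N)^T(u-x_N)-2\mathcal E .$$
Take $u=y':=\operatorname{prox}_G(y)$, and add the subgradient inequality $G(x_N)\ge G(y')+(y-y')^T(x_N-y')$. This gives
$$\|x_N-y'\|^2\le(x_0-y)^T(x_N-y')+2\mathcal E .$$
The claim follows from $2a^Tb\le\|a\|^2+\|b\|^2$. ∎

**Proof of Lemma A.1.** We prove (b) first.

*(b)* The sum $\sum_{k\le m}\Lambda^R_{m,k}$ is a fixed linear combination of values of $F_m$, so it is tight. Hence $(\mathbf Ee^{-\Lambda^R_{m,1}})^m$ is bounded away from zero, and $m\mathbf E(1-e^{-\Lambda^R_{m,1}})$ is bounded. This gives the first claim. Tightness also gives $P(\Lambda^R_{m,1}\le A)^m\to1$ as $A\to\infty$, uniformly in $m$, which is the second claim.

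*(a)* Let $S_m=\sum_{k\le m}g(Z_k)$. For $\|u\|\le1$ we have $0\le q_{m,k}(u)\le\Lambda^1_{m,k}$. Hence $S_m/b_m$ is tight.

Let $\tilde g=g(Z_1)-g(Z_2)$, and let $\varphi\ge0$ be its characteristic function. By tightness, there is $t_0>0$ such that $\varphi(t/b_m)^m\ge1/2$ for all $m$ and all $\|t\|\le t_0$. Thus $m(1-\varphi(t/b_m))\le\log2$. Averaging over $t\in B_{t_0}$ gives
$$m\,\mathbf E\min(\|\tilde g/b_m\|^2,1)\le C .$$
In particular, $P(\|\tilde g\|>b_m)\le C/m$.

Choose $h'>h$ with $(1+\kappa)h'<1$. Potter's bound gives $b_{2^jm}/b_m\le C2^{jh'}$. Therefore
$$m\,\mathbf E\big[\|\tilde g/b_m\|^{1+\kappa};\ \|\tilde g\|>b_m\big]\le m\sum_{j\ge0}\Big(\frac{b_{2^{j+1}m}}{b_m}\Big)^{1+\kappa}P(\|\tilde g\|>b_{2^jm})\le C .$$
So $m\mathbf E\psi(\tilde g/b_m)\le C$, and $g(Z)$ is integrable.

Since $b_m/m\to0$, we have $S_m/m\to0$ in probability. The law of large numbers gives $\mathbf Eg(Z)=0$. Jensen's inequality now gives $\mathbf EV(g(Z)/b_m)\le\mathbf EV(\tilde g/b_m)\le C/m$.

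*(c)* For an integer $J$ and $\|u\|\le1$,
$$\frac{b_{Jm}}{b_m}\sum_{k\le m}f_{Jm,k}(u)=\frac{S_m^Tu}{b_m}+\frac{b_{Jm}}{b_m}\sum_{k\le m}q_{Jm,k}(u).$$
The left side converges in law to $J^hF^{[1/J]}(u)$, jointly over $u=\mathbf e_1,\dots,\mathbf e_p$. By (b), for $\epsilon\in(0,1)$ and large $m$, the last term exceeds $\epsilon$ with probability at most $CJ^{h-1}/\epsilon$.

Letting $J\to\infty$ shows that the laws of $S_m/b_m$ are Cauchy in the bounded Lipschitz metric. By (A.2), $\mathbf EV(S_m/b_m)\le C$. The sequence is therefore uniformly integrable, and its limit has mean zero.

*(d)* For each integer $j\ge1$, use (a) and (b) to choose $K_j\ge1$ such that
$$\sup_m\,mP\big(\Lambda^j_{m,1}>K_j\ \text{ or }\ \|\xi_{m,1}\|>K_j\big)\le1/j .$$
Suppose that (d) fails with $(R_0,K_0,c_0,m_0)=(j,K_j,1/j,j)$, for every $j$. By Markov's inequality, there are then $m_j\ge j$ and unit vectors $u_j$ with
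$$\sum_{k\le m_j}q_{m_j,k}(ju_j)\to0\quad\text{in probability}.$$
Pass to a subsequence along which $u_j\to u$. Each $q_{m,k}$ is nondecreasing along rays. So, for every fixed $t>0$,
$$F_{m_j}(tu_j)=t\,S_{m_j}^Tu_j/b_{m_j}+o_P(1).$$
Taking limits gives $F(tu)\overset d=t\,\zeta^Tu$. Since $\mathbf E\zeta=0$,
$$P(F(tu)\le0)=P(\zeta^Tu\le0)>0\qquad\text{for all }t>0.$$
This contradicts A3, under which $F(tu)\to\infty$ almost surely. ∎

**Proof of Lemma A.2.** Let $y'=\operatorname{prox}_{wq}(y)$. The subgradient inequality and $q(0)=0$ give $(y-y')^Ty'\ge wq(y')$. Hence
$$\|y\|^2-\|y'\|^2\ge2w'q(y')+\|y-y'\|^2\ge0 .$$
Put $\lambda=\|x\|/R_0\ge1$. By convexity and the subgradient bound at $\hat x=x/\lambda$,
$$q(y')\ge\lambda q(y'/\lambda)\ge\lambda q(\hat x)-\Lambda\|y'-x\|\ge\lambda q(\hat x)-\Lambda\|y-x\|-\Lambda\|y-y'\| .$$
Substitute this bound and use $t^2-2w'\Lambda t\ge-w'^2\Lambda^2$ with $t=\|y-y'\|$. ∎
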